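# Minimax deconvolution in every finite Wasserstein order under vanishing Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We find, up to constant factors, the minimax $W_p$ risk for recovering a density $e^{-V}$ on $\mathbb R^d$ from $n$ observations with known Gaussian noise of bounded, possibly singular covariance. The result covers every $d\ge1$, every $1\le p<\infty$ and every real smoothness $\alpha\ge2$. The potential has bounded derivatives from order two up to Hölder order $\alpha$ and is strongly convex at large distances; it need not be convex. If $s$ is the largest noise variance, the risk has order
$$\rho_n+\bigl(s/\log(2+ns^{\alpha+d/2})\bigr)^{(\alpha+1)/2}.$$
The sampling term $\rho_n$ changes form at $p_*=\max\{2,(2\alpha+d)/(\alpha+1)\}$. We identify it below, at and above $p_*$, including all logarithmic factors. Above $p_*$ it equals $n^{-1/p}(\log n)^{(\alpha+d-1)/p-(\alpha+1)/2}$ and is produced by a thin layer in the tails. One estimator, which uses the class and the noise covariance but not $p$, attains all these rates. This extends Schubr's theorems for $p=2$ and strongly log-concave densities.

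**Keywords.** Wasserstein deconvolution, density estimation, minimax rates, Gaussian noise, exponential tilting.
**MSC 2020.** Primary 62G07; Secondary 62C20, 49Q22.

## 1 Introduction

A Wasserstein distance of high order penalizes large displacements even when they carry little mass. On an unbounded domain, the sparsely sampled tails can then cost more than the bulk. Schubr [1] determined the minimax risk in $W_2$ for smooth strongly log-concave densities, uniformly over bounded Gaussian noise, with real smoothness for $d\le2$ and integer smoothness for $d\ge3$. Theorem 2.1 below determines the risk in every $W_p$ with $p<\infty$. It also allows real smoothness $\alpha\ge2$ in every dimension, and potentials that are convex only at large distances.

Put
$$\nu=2\alpha+d,\qquad p_*=\max\Bigl\{2,\frac{\nu}{\alpha+1}\Bigr\}.$$
For $p\le p_*$, define $\rho_n$ by the following table.

| | $d=1$ | $d=2$ | $d\ge3$ |
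|---|---|---|---|
| $1\le p<p_*$ | $n^{-1/2}$ | $\sqrt{\log n/n}$ | $n^{-(\alpha+1)/\nu}$ |
| $p=p_*$ | $\sqrt{\log\log n/n}$ | $\log n/\sqrt n$ | $n^{-1/p}(\log n)^{d/(2p)}$ |

For $p>p_*$, in every dimension, put
$$\rho_n=n^{-1/p}(\log n)^{(\alpha+d-1)/p-(\alpha+1)/2}.$$

Chewi, Niles-Weed and Rigollet [2, §2.9] ask for extensions of the minimax theory of Niles-Weed and Berthet [3], for orders $p>1$, to other classes of densities. The article [1] gives such an extension at $p=2$. The noiseless case of our theorem gives one at every finite order.

**Corollary 1.1 (Noiseless observations).** *Fix $d\ge1$, $\alpha\ge2$, $1\le p<\infty$ and a class $\mathcal F$ as in Section 2.1. For all large $n$, the minimax expected $W_p$ loss over $\mathcal F$ from $n$ direct observations has order $\rho_n$. In particular, this holds for the strongly log-concave classes of [1].*

*Proof.* Take $\Sigma=0$ and $q=1$ in Theorem 2.1. □

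Two features are invisible at $p=2$. For $d\ge3$, the usual exponent $(\alpha+1)/\nu$ breaks down at an order that depends on the smoothness. For $d\le2$, additional smoothness improves the noiseless rate exactly when $p>2$.

## 2 The minimax transition in every finite order

The estimator multiplies the density locally by an exponential, chosen from a pilot fit, which removes its steep slope. It deconvolves the tilted density wherever enough observations are available and continues it polynomially into the tails. A weighted flux inequality converts the local errors into a transport bound. The lower bounds perturb a Gaussian in the bulk, throughout a growing window, or along a single level surface, according to the value of $p$.

### 2.1 The experiment and the three regimes

Write $\alpha=k+\theta\ge2$, with $k$ an integer and $0\le\theta<1$. Fix $0<m<M$, $b\ge0$, $\Lambda>0$ and positive numbers $M_3,\dots,M_k,M_*$. Let $\mathcal F$ be the set of probability densities $f=e^{-V}$ on $\mathbb R^d$ with $V\in C^k$ such that
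$$(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge m|x-y|^2-b|x-y|,\qquad \|D^2V\|_{\rm op}\le M, \tag{1}$$
and $\|D^jV\|_\infty\le M_j$ for $3\le j\le k$. If $\theta>0$, we also require the $\theta$-Hölder seminorm of $D^kV$ to be at most $M_*$.

For $b=0$, condition (1) says $mI\preceq D^2V\preceq MI$, and we obtain the classes of [1]. For suitable constants with $b>0$, the class contains multimodal densities, including all standard Gaussian location mixtures with centers in a fixed ball.

The data are $Y_i=X_i+Z_i$, $1\le i\le n$, where all $X_i\sim f$ and $Z_i\sim N(0,\Sigma)$ are independent. The covariance $\Sigma\succeq0$ is known, and $s=\|\Sigma\|_{\rm op}\le\Lambda$. Taking the infimum over measurable estimators with values in the probability measures, set
$$\mathcal R_{n,p,q}(\Sigma)=\inf_{\widehat\mu}\sup_{f\in\mathcal F}\bigl(\mathbb E\,W_p(\widehat\mu,f)^q\bigr)^{1/q},\qquad B_n(s)=\log(2+ns^{\nu/2}).$$

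**Theorem 2.1.** *Fix $1\le p,q<\infty$. There are $c,C,n_0>0$, depending only on $p,q,\Lambda$ and the parameters of $\mathcal F$, such that for $n\ge n_0$ and every $\Sigma$ with $0\le s\le\Lambda$,*
$$c\Bigl[\rho_n+\Bigl(\frac{s}{B_n(s)}\Bigr)^{(\alpha+1)/2}\Bigr]\le\mathcal R_{n,p,q}(\Sigma)\le C\Bigl[\rho_n+\Bigl(\frac{s}{B_n(s)}\Bigr)^{(\alpha+1)/2}\Bigr].$$
*The upper bound is attained by an estimator that does not depend on $p$ or $q$. The lower bound already holds on the subclass with $b=0$.*

The case $p=2$, $b=0$, $q\in\{1,2\}$ recovers Theorems 2.1, 3.1, 4.1 and 5.1 of [1]. For $d=1$, the logarithm $B_n(s)$ may be replaced by $\log n$, as in [1], because the two are comparable whenever the second term matters. Finiteness of $p$ is necessary: Gaussians of different variances have equivalent sample laws but infinite $W_\infty$ distance.

### 2.2 Envelopes and a weighted transport bound

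Throughout, $n$ is large and
$$L=\sqrt{\log n},\qquad \langle x\rangle=1+|x|,\qquad w(x)=1/\langle x\rangle.$$
We write $x_f$ for the mean of $f$, $\gamma_t=N(0,tI)$ and $f_s=f*\gamma_s$. Constants $c,C$ have the dependence allowed in the theorem. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm.

**Lemma 2.2 (Envelopes and layers).** *If $f\in\mathcal F$ and $|x_f|\le2$, then*
$$\tfrac m2|u|^2-b|u|\le V(x+u)-V(x)-u\cdot\nabla V(x)\le\tfrac M2|u|^2, \tag{2}$$
$$ce^{-C|x|^2}\le f(x)\le Ce^{-c|x|^2},\qquad |\nabla V(x)|\le C\langle x\rangle,\qquad x\cdot\nabla V(x)\ge m|x|^2-C|x|, \tag{3}$$
$$f(x+u)\le f(x)e^{C|u|/w(x)}. \tag{4}$$
*Moreover, $f(x+u)\asymp f(x)$ when $|u|/w(x)$ is bounded. For $n^{-2}\le\tau\le n^{-1/3}$, the layer $\{\tau/e\le f\le\tau\}$ lies in $\{cL\le|x|\le CL\}$ and has volume at most $CL^{d-2}$.*

*Proof.* Integrating (1) along a segment gives (2). Apply (2) at a minimizer $x_0$ of $V$. Since $\int f=1$, we get $|V(x_0)|\le C$, and then $|x_0-x_f|\le C$. Now (1) and (2) give (3), (4) and the local comparison.

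The envelopes locate the layer. Where $|x|\ge cL$, the radial derivative of $V$ is at least a constant times $L$. Each ray therefore meets the layer in a set of length at most $C/L$, and polar integration gives the volume bound. □

For a bounded, compactly supported function $\tilde f$, define a probability measure by
$$\mathcal N(\tilde f)=\tilde f_+\Big/\int\tilde f_+\quad\text{if }\int\tilde f_+\ge\tfrac12,\qquad \mathcal N(\tilde f)=\delta_0\quad\text{otherwise}.$$

**Lemma 2.3 (From fields to transport).** *Let $1<p<\infty$, $f\in\mathcal F$ and $|x_f|\le2$. If $\tilde f-f=U+\operatorname{div}J$ in distributions, then*
$$W_p(\mathcal N(\tilde f),f)\le C\mathcal E,\qquad \mathcal E=\Bigl\|\frac{|J|+w|U|+w\tilde f_-}{f}\Bigr\|_{L^p(f)}.$$

*Proof.* Let $a=p/(p-1)$. For $\varphi\in C_c^\infty$ and $\bar\varphi=\int\varphi f$, we first show that
$$\|\langle x\rangle(\varphi-\bar\varphi)\|_{L^a(f)}\le C\|\nabla\varphi\|_{L^a(f)}. \tag{5}$$
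We use the Lyapunov method, as in [9]. By (3), the field $X(x)=x(1+|x|^2)^{(a-2)/2}$ satisfies
$$X\cdot\nabla V-\operatorname{div}X\ge c\langle x\rangle^a-C\mathbf 1_B$$
for a fixed ball $B$. Let $\psi$ be $\varphi$ minus its Lebesgue average over $B$. Multiplying by $|\psi|^af$ and integrating by parts gives
$$c\int\langle x\rangle^a|\psi|^af\le C\int_B|\psi|^af+C\int(\langle x\rangle|\psi|)^{a-1}|\nabla\varphi|f.$$
Use the Poincaré inequality on $B$ for the first term and Young's inequality for the second. Finally, $|\int\psi f|\le\|\psi\|_{L^a(f)}$ lets us change the centering. This proves (5).

Assume $\mathcal E<\infty$. Put $U'=U+\tilde f_-$ and $\zeta=\int\tilde f_+$, so that $\tilde f_+-f=U'+\operatorname{div}J$. Hölder's inequality gives $\int(|U'|+|J|)\le C\mathcal E$. Hence $\zeta-1=\int U'$ and $|\zeta-1|\le C\mathcal E$.

If $\zeta<1/2$, then $\mathcal E\ge c$, while $W_p(\delta_0,f)\le C$. Otherwise, with $\mu=\mathcal N(\tilde f)$, inequality (5) gives
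$$\zeta\Bigl|\int\varphi\,d(\mu-f)\Bigr|=\Bigl|\int(\varphi-\bar\varphi)U'-\int\nabla\varphi\cdot J\Bigr|\le C\mathcal E\|\nabla\varphi\|_{L^a(f)}.$$
By duality, $\mu-f=-\operatorname{div}(uf)$ for a vector field with $\|u\|_{L^p(f)}\le C\mathcal E$.

We finish with the interpolation of Peyre and Ledoux [6, 7]. The curve $\mu_t=(1-t)^pf+(1-(1-t)^p)\mu$ solves the continuity equation with flux $j_t=p(1-t)^{p-1}uf$. The dynamic bound [8, Theorem 8.3.1] states that $W_p^p(\mu_0,\mu_1)\le\int_0^1\!\int|j_t|^p\mu_t^{1-p}$. Since $\mu_t\ge(1-t)^pf$, the right side is at most $p^p\|u\|_{L^p(f)}^p$. □

### 2.3 Tilted deconvolution kernels

Until Section 2.5 we assume $\Sigma=sI$.

#### 2.3.1 A kernel with Gaussian decay

Fix a radial probability density $F$ with compactly supported Fourier transform and $F(u)\le Ce^{-c\sqrt{|u|}}$. Such densities are classical [10]. For example, $\prod_{j\ge1}\bigl(\sin(t/j^2)/(t/j^2)\bigr)^2$ is the Fourier transform of a compactly supported law, and at least $\lfloor\sqrt{|t|/e}\rfloor$ of its factors are at most $e^{-2}$. Take its tensor power, average over the orthogonal group and normalize.

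For a function $r$ and a convex set $B$, write
$$[r]_B=\sup_{y\ne y'\in B}\frac{|D^kr(y)-D^kr(y')|}{|y-y'|^\theta}.$$

**Lemma 2.4.** *There is $C_0\ge1$ with the following property. For $h>0$, put*
$$\sigma^2=h^2+2s,\qquad \Theta=e^{C_0s/h^2}.$$
*There is a continuous radial kernel $K=K_{s,h}$ with $\int K=1$ and*
$$|K(u)|\le C\Theta\sigma^{-d}e^{-c|u|^2/\sigma^2}. \tag{6}$$
*If $r\in C^k$ has bounded derivatives of orders $0,\dots,k$, then $r-K*\gamma_s*r=\operatorname{div}G$, where*
$$|G(x)|+h|\operatorname{div}G(x)|\le C\,\mathbb E\bigl[(h+R)R^\alpha[r]_{B(x,R)}\bigr]. \tag{7}$$
*Here $R\ge0$ is a random variable with $\mathbb P(R>th)\le Ce^{-c\sqrt t}$.*

*Proof.* Let $A$ be the probability density $c_Ah^{-d}F(u/h)e^{-|u|^2/(2\sigma^2)}$. Since $\sigma\ge h$, we have $c_A\le C$. Put $a=\sigma^2-s\ge\sigma^2/2$. Gaussian integration shows that $e^{-|u|^2/(2\sigma^2)+i\xi\cdot u}$ is the convolution of $\gamma_s$ with
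$$y\longmapsto\Bigl(\frac{\sigma^2}{a}\Bigr)^{d/2}\exp\Bigl(-\frac{|y|^2}{2a}+i\frac{\sigma^2}{a}\xi\cdot y+\frac{s\sigma^2|\xi|^2}{2a}\Bigr).$$
The function $F(\cdot/h)$ is a superposition, of bounded total weight, of exponentials with $|\xi|\le C/h$. Thus $A=\gamma_s*K_0$ for a real radial $K_0$. Using $\sigma/h\le e^{s/h^2}$, we obtain
$$A+|K_0|\le Ce^{Cs/h^2}\gamma_{\sigma^2}.$$

To raise the order, we iterate on the residual as in [11]. Set
$$K=K_0*\sum_{j=0}^{k+1}(\delta_0-A)^{*j}.$$
This kernel has integral one, satisfies (6) for a suitable $C_0$, and obeys $\delta_0-K*\gamma_s=(\delta_0-A)^{*(k+2)}$.

Let $T_0,\dots,T_{k+1}$ be independent with density $A$. Put $R=\sum_j|T_j|$, which has the stated tail, and $\Delta_ur=r-r(\cdot-u)$. Then
$$r-K*\gamma_s*r=\mathbb E\,\Delta_{T_0}\cdots\Delta_{T_{k+1}}r.$$
This is the divergence of
$$G(x)=\mathbb E\Bigl[T_0\int_0^1(\Delta_{T_1}\cdots\Delta_{T_{k+1}}r)(x-tT_0)\,dt\Bigr].$$
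In the $(k+1)$-fold difference, write $k$ of the differences as integrals of derivatives. The last difference then acts on $D^kr$, so the result is at most $CR^\alpha[r]_{B(x,R)}$ in absolute value. This proves (7). □

#### 2.3.2 The local estimate

For $v\in\mathbb R^d$ and $h>0$, define
$$\widehat f_{v,h}(x)=\frac1n\sum_{i=1}^ne^{v\cdot(Y_i-x)-s|v|^2/2}K_{s,h}(x+sv-Y_i). \tag{8}$$

**Lemma 2.5 (Local error).** *Let $f\in\mathcal F$, $|x_f|\le2$ and $z\in\mathbb R^d$. Put $w=w(z)$ and $\lambda=nf(z)$. Suppose that, for a fixed $C_1$,*
$$|v-\nabla V(z)|\le C_1,\qquad \sigma\le C_1w,\qquad \Theta^4\le C_1\lambda h^\nu. \tag{9}$$
*Then $r(x)=e^{v\cdot(x-z)}f(x)$ satisfies $[r]_{\mathbb R^d}\le Cf(z)$. Moreover, $\widehat f_{v,h}-f=U+\operatorname{div}J$, and for $x\in B(z,w)$ and every fixed $1\le q<\infty$,*
$$\|\widehat f_{v,h}(x)-f(x)\|_q\le Ch^\alpha f(x), \tag{10}$$
$$w\|U(x)\|_q+\|J(x)\|_q\le C\bigl(h^{\alpha+1}+\sqrt{\Omega/\lambda}\bigr)f(x). \tag{11}$$
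*Here $\Omega=w$ for $d=1$, $\Omega=\log(2+w/h)$ for $d=2$, and $\Omega=0$ for $d\ge3$. The constants may depend on $C_1$.*

*Proof.* **Bias.** Write $r=f(z)e^{-W}$. By (2) and (9),
$$W(z+u)\ge\tfrac m2|u|^2-C|u|,\qquad |\nabla W(z+u)|\le C(1+|u|).$$
The higher derivatives of $W$ are those of $V$. The product rule therefore bounds the derivatives of $r$ through order $k$, and also $[r]_{\mathbb R^d}$, by $Cf(z)$. The field $G$ of Lemma 2.4 thus satisfies
$$|G|+h|\operatorname{div}G|\le Ch^{\alpha+1}f(z).$$

For a kernel $\Psi$, let $\mathsf S[\Psi](x)$ be the average
$$\frac1n\sum_ie^{v\cdot(Y_i-z)-s|v|^2/2}\Psi(x+sv-Y_i)$$
minus its expectation. Completing the square gives $e^{v\cdot(y-z)-s|v|^2/2}f_s(y)=(r*\gamma_s)(y-sv)$. Consequently,
$$e^{v\cdot(x-z)}(\widehat f_{v,h}-f)(x)=\mathsf S[K](x)-\operatorname{div}G(x). \tag{12}$$

**Fluctuation.** Conditions (9) imply $|v|\le C/w$, $s|v|\le Cw$, $\lambda\sigma^d\ge c$ and $\lambda w^d\ge c$. Let $x\in B(z,w)$ and $u=x+sv-y$. By (4) and $\sqrt s\le Cw$,
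$$e^{v\cdot(y-z)}\le Ce^{C|u|/w},\qquad f_s(y)\le Cf(z)e^{C|u|/w}.$$
The moment form of Bernstein's inequality now gives
$$\frac{\|\mathsf S[\Psi](x)\|_q}{f(z)}\le C\Bigl(\frac1\lambda\int|\Psi|^2e^{C|u|/w}du\Bigr)^{1/2}+\frac C\lambda\sup_u|\Psi(u)|e^{C|u|/w}. \tag{13}$$
For $\Psi=K$, the Gaussian factor in (6) absorbs the exponential. The right side is at most
$$C\Theta(\lambda\sigma^d)^{-1/2}\le Ch^\alpha/\Theta, \tag{14}$$
by (9). Together with (12), this proves (10).

**Flux.** The function $K-\gamma_{w^2}$ is radial and has integral zero. It is the divergence of
$$\Gamma(u)=\frac{u}{|\mathbb S^{d-1}|\,|u|^d}\int_{|y|\le|u|}(K-\gamma_{w^2})\,dy.$$
Estimate the integral directly for $|u|\le\sigma$, and through its complement for $|u|>\sigma$. This yields
$$|\Gamma(u)|\le C\Theta\sigma^{1-d}e^{-c|u|^2/\sigma^2}+C(\sigma+|u|)^{1-d}e^{-c|u|^2/w^2}.$$
For $\Psi=\Gamma$, the integral in (13) is at most $C(\Theta^2\sigma^{2-d}+\Omega)$, and the supremum is at most $C\Theta\sigma^{1-d}$. By (14) and $\sigma\le\Theta h$,
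$$\|\mathsf S[\Gamma](x)\|_q\le C\bigl(h^{\alpha+1}+\sqrt{\Omega/\lambda}\bigr)f(z).$$
Also, (13) gives $w\|\mathsf S[\gamma_{w^2}](x)\|_q\le C(w^{2-d}/\lambda)^{1/2}f(z)$, which obeys the same bound. For $d\ge3$, this last step uses $w^{2-d}\le Ch^{2-d}$ and (9).

Finally, set
$$J=e^{-v\cdot(x-z)}(\mathsf S[\Gamma]-G),\qquad U=e^{-v\cdot(x-z)}\mathsf S[\gamma_{w^2}]+v\cdot J.$$
Identity (12) gives the decomposition, and $w|v|\le C$ gives (11). □

### 2.4 Upper bound for small noise

Halving $n$ changes the claimed rate by a bounded factor, so we may use two independent samples of size $n$. We may also assume $q\ge p>1$. Indeed, $W_1\le W_{3/2}$, and these two orders have the same $\rho_n$. In this subsection $s\le L^{-2}$.

#### 2.4.1 The pilot

Partition $\mathbb R^d$ into cubes $Q$ of side $1/L$. Let $N_Q$ be the counts and $\bar Y$ the mean of the first sample. For $g\in\mathcal F$, put
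$$\mathcal D(g)=\sup_Q\Bigl|\log\frac{N_Q+L^4}{n\,g_s(Q)+L^4}\Bigr|.$$
This is continuous in $g$ for the $L^1$ topology. So is $x_g$, by the uniform Gaussian envelopes.

Enumerate a countable $L^1$-dense subset of $\mathcal F$. Among its members with $|x_g-\bar Y|<1$, choose the first for which $\mathcal D(g)$ is less than their infimum plus one. This defines a measurable pilot $g=e^{-V_g}$. From now on, coordinates are translated so that $x_g=0$.

**Lemma 2.6.** *There is an event $\mathcal A$, determined by the first sample, with $\mathbb P(\mathcal A^c)\le Cne^{-cL^4}$, on which $|x_f|\le2$ and*
$$|V-V_g|+|\nabla V-\nabla V_g|\le C\quad\text{on }\{\max(f,g)\ge e^{-L}/n\}. \tag{15}$$

*Proof.* Let $\mathcal A=\{|\bar Y-x_f|<1,\ \mathcal D(f)\le\log2\}$. The first condition fails with probability at most $Ce^{-cn}$, by the Gaussian envelope.

For the second, put $\mu_Q=nf_s(Q)$. Since $\mathbb E(2^{N_Q}-1)\le\mu_Qe^{\mu_Q}$, Markov's inequality gives
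$$\mathbb P(N_Q>2\mu_Q+L^4)\le2\mu_Q2^{-L^4},$$
and $\sum_Q\mu_Q=n$. The inequality $N_Q+L^4<(\mu_Q+L^4)/2$ requires $\mu_Q>L^4$ and $N_Q<\mu_Q/2$. There are at most $n$ such cubes, and Chernoff's bound gives probability at most $e^{-L^4/8}$ for each. This proves the probability estimate.

On $\mathcal A$, the density $f$ is a limit of feasible candidates, so $\mathcal D(g)\le1+\log2$. If $x\in Q$ and $|x|\le CL$, then Lemma 2.2 and $s\le L^{-2}$ give $f_s(Q)\asymp L^{-d}f(x)$, and likewise for $g$. Outside a sufficiently large such ball, both $nf$ and $ng$ are at most one. Hence
$$nf+L^{d+4}\asymp ng+L^{d+4}\quad\text{on }\mathbb R^d. \tag{16}$$

Suppose that $f(x)\ge e^{-L}/n$; the case of $g$ is symmetric. We find $y$ with $|y-x|\le C$ and $nf\ge e^L$ on $B(y,1)$. In the relevant region $|\nabla V|\le CL$. If $f(x)\ge n^{-1/2}$, we can therefore take $y=x$. Otherwise $|x|\ge cL$, and moving a fixed distance $C_2$ toward the origin increases $\log f$ by at least $cC_2L$. A sufficiently large $C_2$ gives the required $y$.

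By (16), $V-V_g$ is bounded on $B(y,1)$. Its Hessian is bounded everywhere, so its gradient is bounded at $y$. Taylor's formula then gives (15) at $x$. □

#### 2.4.2 Inner estimates and outer continuation

Choose a maximal family of disjoint balls $B(z,w(z)/8)$, and write $B_z=B(z,w(z))$. We have $w(x)/w(z)\in[1/2,2]$ whenever $|x-z|\le1$. It follows that the balls $B(z,w(z)/2)$ cover $\mathbb R^d$ and that the $B_z$ have bounded overlap. Normalizing the functions $(1-|x-z|/w(z))_+$ gives a Lipschitz partition of unity $\chi_z$ with $|\nabla\chi_z|\le C/w(z)$.

Put
$$\lambda(x)=ng(x),\qquad t(x)=\log\bigl(L^\nu/\lambda(x)\bigr),\qquad \eta=1/(8C_0).$$
We use the second sample to define an estimate $\widehat f_z$ on each $B_z$. The error bounds below are conditional on a first sample in $\mathcal A$.

**Inner centers: $\lambda(z)\ge L^\nu$.** Let $\widehat f_z=\widehat f_{v,h}$ with $v=\nabla V_g(z)$ and
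$$h=h_z=\lambda(z)^{-1/\nu}+\Bigl(\frac{s}{\eta\log(2+X)}\Bigr)^{1/2},\qquad X=\lambda(z)s^{\nu/2}.$$
Then $\sigma\le C/L\le Cw(z)$, and
$$\Theta^4\le(2+X)^{1/2}\le C\max\Bigl\{1,\frac{X}{(\eta\log(2+X))^{\nu/2}}\Bigr\}\le C\lambda(z)h^\nu.$$
Together with (15), this verifies (9).

**Outer centers: $e^{-L}\le\lambda(z)<L^\nu$.** Move from $z$ toward the origin until the first point $z'$ with $\lambda(z')=L^\nu$. Along this segment, the radial derivative of $V_g$ is at least $cL$. Therefore
$$|z-z'|\le Ct(z)/L\le C,\qquad w(z)\asymp w(z')\asymp1/L.$$
Take $v=\nabla V_g(z')$ and $h=w(z')$. Conditions (9) hold at $z'$. Let $\Pi$ be the orthogonal projection in $L^2(B(z',h))$ onto polynomials of degree at most $k$, regarded as functions on $\mathbb R^d$. Define
$$\widehat r(y)=e^{v\cdot(y-z')}\widehat f_{v,h}(y),\qquad \widehat f_z(x)=e^{-v\cdot(x-z')}(\Pi\widehat r)(x).$$

To bound the error, put $r(y)=e^{v\cdot(y-z')}f(y)$, and let $P$ be its Taylor polynomial of degree $k$ at $z'$. Lemma 2.5 gives $|r(y)-P(y)|\le Cf(z')|y-z'|^\alpha$ everywhere, and $\|\widehat r(y)-r(y)\|_q\le Ch^\alpha f(z')$ on $B(z',h)$. Expansion in an orthonormal polynomial basis shows that
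$$|\Pi\varphi(x)|\le C\Bigl(1+\frac{|x-z'|}h\Bigr)^kh^{-d}\int_{B(z',h)}|\varphi|.$$
Apply these bounds to
$$\Pi\widehat r-r=\Pi(\widehat r-r)+\Pi(r-P)+(P-r).$$
For $x\in B_z$, we have $|x-z'|\le C(1+t(z))/L\le C$. Thus (2) and (15) give $e^{-v\cdot(x-z')}f(z')\asymp f(x)$. We conclude that
$$\|\widehat f_z(x)-f(x)\|_q\le C(1+t(z))^\alpha L^{-\alpha}f(x),\qquad x\in B_z. \tag{17}$$

**Remaining centers: $\lambda(z)<e^{-L}$.** Put $\widehat f_z=0$. By (15) and Lemma 2.2, $f\le Ce^{-L}/n$ on $B_z$.

The estimator is
$$\widehat\mu=\mathcal N(\tilde f),\qquad \tilde f=\sum_z\chi_z\widehat f_z.$$
It involves neither $p$ nor $q$.

#### 2.4.3 Summing the errors

For an inner center, Lemma 2.5 supplies fields $U_z,J_z$ with
$$\chi_z(\widehat f_z-f)=\chi_zU_z-\nabla\chi_z\cdot J_z+\operatorname{div}(\chi_zJ_z).$$
For every other center, assign $\chi_z(\widehat f_z-f)$ to the scalar field $U$ of Lemma 2.3.

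For the negative part, use $\tilde f_-\le\sum_z\chi_z(\widehat f_z)_-$. At an inner center, $(\widehat f_z)_-\le|\widehat f_z-f|^2/f$. By (10) with exponent $2q$, its $L^q$ norm is at most $Ch_z^{2\alpha}f\le Ch_z^{\alpha+1}f$. At other centers, use $(\widehat f_z)_-\le|\widehat f_z-f|$.

Lemma 2.3, Minkowski's inequality and bounded overlap now give, conditionally on the first sample,
$$\|W_p(\widehat\mu,f)\|_q^p\le C\sum_zf(z)w(z)^d\varepsilon_z^p. \tag{18}$$
Here $\varepsilon_z$ equals
$$h_z^{\alpha+1}+\sqrt{\Omega_z/\lambda(z)},\qquad (1+t(z))^\alpha L^{-\alpha-1},\qquad\text{or}\qquad 1$$
for inner, outer and remaining centers, respectively. On the first two kinds of ball, $f\asymp g$. Since $w$, $f$ and $g$ vary by bounded factors on each ball, we may estimate the sums by integrals.

Set
$$\tau_n=n^{-1}L^{\nu+d-2-p(\alpha+1)}.$$
This equals $\rho_n^p$ when $p>p_*$, and is $O(\rho_n^p)$ in the other cases.

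The remaining centers contribute at most
$$C\int_{\{f\le Ce^{-L}/n\}}f\le CL^de^{-L}/n\le C\tau_n.$$
The outer balls lie in $\{-C\le t\le2L+C\}$. Each layer $\{j\le t\le j+1\}$ in this range has volume at most $CL^{d-2}$, and there $g\asymp L^\nu e^{-j}/n$. Their contribution is at most
$$C\tau_n\sum_{j\ge-C}e^{-j}(2+|j|)^{\alpha p}\le C\tau_n.$$

At an inner center, $\lambda^{-1/\nu}\le Cw$, and hence
$$\varepsilon_z\le C\Bigl(\frac{s}{\log(2+\lambda s^{\nu/2})}\Bigr)^{(\alpha+1)/2}+C\beta\lambda^{-1/p_*},\qquad
\beta=\begin{cases}w^{1/2},&d=1,\\ \log^{1/2}(2+w\lambda^{1/\nu}),&d=2,\\ 1,&d\ge3,\end{cases} \tag{19}$$
with all functions evaluated at $z$. By (3),
$$B_n(s)\le\log(2+\lambda(x)s^{\nu/2})+\log_+\frac1{g(x)}\le C\langle x\rangle^2\log(2+\lambda(x)s^{\nu/2}).$$
Since $g$ has bounded moments, the first term of (19) contributes at most $C(s/B_n(s))^{p(\alpha+1)/2}$ to (18). The second contributes at most a constant times
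$$I=\frac1n\int_{\{\lambda\ge cL^\nu\}}\lambda^{1-p/p_*}\beta^p\,dx.$$
The domain of integration lies in $B(0,CL)$. There are three cases.

- **$p<p_*$.** The integral of $g^{1-p/p_*}$ is bounded. Also $\beta\le CL$ for $d=2$, and $\beta\le1$ otherwise. Thus $I\le Cn^{-p/p_*}\sup\beta^p\le C\rho_n^p$.

- **$p=p_*$.** The integral of $\beta^p$ over the domain is at most $C\log L$, $CL^4$ or $CL^d$, for $d=1$, $d=2$ or $d\ge3$. Again $I\le C\rho_n^p$.

- **$p>p_*$.** The region $\lambda\ge\sqrt n$ contributes at most $Cn^{-1-(p/p_*-1)/2}L^{d+p}=o(\tau_n)$. On the rest, $w\asymp1/L$ and $t\le C$. In every dimension,
$$\beta\lambda^{-1/p_*}\le CL^{-\alpha-1}e^{t/p_*}(1+|t|)^{1/2}.$$
Summing over layers bounds this part by
$$C\tau_n\sum_{j\le C}e^{j(p/p_*-1)}(2+|j|)^{p/2}\le C\tau_n.$$

This proves the desired bound on $\mathcal A$. For every outcome, $\widehat\mu$ is supported within distance $CL$ of $\bar Y$. Its loss is therefore at most $CL+|\bar Y-x_f|$. By Cauchy–Schwarz and Lemma 2.6, the contribution of $\mathcal A^c$ is smaller than every negative power of $n$.

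### 2.5 Larger noise and general covariance

Suppose $L^{-2}<s\le\Lambda$. Then $B_n(s)\asymp\log n$, and no tilt is needed. Translate so that the first-sample mean is zero, and work on the event $|x_f|<1$. Put
$$h^2=\frac{s}{\eta\log n},\qquad \ell=L^{1/10}.$$
Thus $cL^{-2}\le h\le CL^{-1}$ and $\Theta=n^{1/8}$. Take $\chi(x)=\min\{1,(\ell+1-|x|)_+\}$, and output $\mathcal N(\tilde f)$ with $\tilde f=\chi\widehat f_{0,h}$.

Write $\widehat f_{0,h}-f=\mathsf S-\operatorname{div}G$, where $\mathsf S$ is centered and $G$ comes from Lemma 2.4 with $r=f$. On $B(0,\ell+1)$, we have $f\ge ce^{-CL^{1/5}}$. Therefore (6) gives
$$\|\mathsf S(x)\|_q\le Cn^{-1/2}\|K\|_\infty\le n^{-1/4}f(x).$$
The product rule and Lemma 2.2 give $[f]_{B(x,w(x))}\le C\langle x\rangle^{k+1}f(x)$ and $[f]_{\mathbb R^d}\le C$. Split (7) according to whether $R\le w(x)$. On $B(0,\ell+1)$, where $w/h\ge cL^{9/10}$, this yields
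$$|G|+h|\operatorname{div}G|\le Ch^{\alpha+1}\bigl(\langle x\rangle^{k+1}f+e^{-cL^{9/20}}\bigr)\le Ch^{\alpha+1}\langle x\rangle^{k+1}f.$$

Apply Lemma 2.3 with
$$J=-\chi G,\qquad U=\chi\mathsf S+\nabla\chi\cdot G-(1-\chi)f,\qquad \tilde f_-\le\chi\,|\widehat f_{0,h}-f|^2/f.$$
The conditional risk is at most
$$C\bigl(h^{\alpha+1}+h^{2\alpha}+n^{-1/4}+e^{-c\ell^2}\bigr)\le Ch^{\alpha+1}.$$
The excluded event has probability at most $Ce^{-cn}$ and is handled as before. This proves the upper bound for isotropic noise.

For general $\Sigma$, we use the completion argument of [1]. Add independent $N(0,sI-\Sigma)$ noise to the data, apply the isotropic estimator, and average the resulting probability measures over the added noise. Convexity of $W_p^p$ and Jensen's inequality show that averaging does not increase the risk when $q\ge p$. The averaged estimator still does not depend on $p$ or $q$.

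### 2.6 Minimax lower bounds

It suffices to take $q=1$. Let $g_0$ be the centered Gaussian density with potential Hessian $\frac12(m+M)I$. Suppose that $\int ug_0=0$ and that $u$ has sufficiently small $C^\alpha$ norm. Then $g_0(1+u)$ belongs to the class with $b=0$ and lies between $g_0/2$ and $3g_0/2$.

We check this smallness using two elementary facts. First, if $h\le1$ and $\|D^iu\|_\infty\le ah^{-i}$ for $0\le i\le k+1$, then $\|u\|_{C^\alpha}\le Cah^{-\alpha}$. Second, the $C^\alpha$ norm of a sum of functions with disjoint supports is at most a constant times the largest individual norm.

We use Assouad's argument [13] in the following form. Give the coordinates of a finite sign vector positive weights of total $\bar H$. Let $H(\omega,\omega')$ be the weight of the coordinates where $\omega$ and $\omega'$ differ.

**Lemma 2.7.** *Let $f_\omega\in\mathcal F$. Suppose that changing one sign changes the law of one observation by $\chi^2$ divergence at most $1/(2n)$. If $W_p(f_\omega,f_{\omega'})\ge\delta$ whenever $H(\omega,\omega')\ge\bar H/8$, then $\mathcal R_{n,p,1}(\Sigma)\ge\delta/16$.*

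*Proof.* Neighboring sample laws are within $1/2$ in total variation. Given $\widehat\mu$, let $f_{\widehat\omega}$ be a nearest member of the family. Under uniform $\omega$, each sign of $\widehat\omega$ is wrong with probability at least $1/4$. Hence $\mathbb EH(\widehat\omega,\omega)\ge\bar H/4$, and $H\ge\bar H/8$ with probability at least $1/8$. On that event, the triangle inequality gives loss at least $\delta/2$. □

Convolution decreases $\chi^2$, so bounds for direct observations hold for every $\Sigma$. Below, $\kappa$ and $\epsilon$ are sufficiently small positive constants.

#### 2.6.1 Disjoint cubes

**Lemma 2.8.** *Consider finitely many cubes with disjoint interiors, centers $z_j$ and sides $h_j\le1$. Put $g_j=g_0(z_j)$. If $h_j\le C_1w(z_j)$ and $ng_jh_j^\nu\ge1/C_1$ for a fixed $C_1$, then*
$$\mathcal R_{n,p,1}(\Sigma)^p\ge c\sum_jv_j,\qquad v_j=g_jh_j^d\,(ng_jh_j^{d-2})^{-p/2}.$$

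*Proof.* Fix a nonzero smooth $\psi$ of integral zero, supported inside $(-1/2,1/2)^d$. Set
$$\psi_j(x)=\psi\Bigl(\frac{x-z_j}{h_j}\Bigr),\qquad a_j=(ng_jh_j^d)^{-1/2},\qquad f_\omega=g_0+\kappa\sum_j\omega_ja_jg_j\psi_j.$$
On the $j$th cube, $g_0\asymp g_j$ and $|D^i(g_j/g_0)|\le Ch_j^{-i}$. Since $a_j\le Ch_j^\alpha$, the relative perturbation has $C^\alpha$ norm at most $C\kappa$. The neighboring divergences are at most $C\kappa^2/n$.

Use the weights $v_j=g_jh_j^d(a_jh_j)^p$. For two sign vectors, define
$$\varphi=\sum_{j:\,\omega_j\ne\omega_j'}\omega_j(a_jh_j)^{p-1}h_j\psi_j.$$
Then $\int\varphi(f_\omega-f_{\omega'})=cH(\omega,\omega')$. Let $\mathsf m=(a_jh_j)^{p-1}$ on each cube appearing in this sum, and $\mathsf m=0$ elsewhere. Only cubes containing $x$ or $y$ contribute to $\varphi(x)-\varphi(y)$, so
$$|\varphi(x)-\varphi(y)|\le C(\mathsf m(x)+\mathsf m(y))|x-y|.$$
Integrate against an optimal coupling and apply Hölder's inequality. Under either density, the $L^{p/(p-1)}$ norm of $\mathsf m$ is at most $CH^{1-1/p}$, including when $p=1$. Thus $W_p(f_\omega,f_{\omega'})\ge cH^{1/p}$, and Lemma 2.7 applies. □

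The following choices give $\mathcal R_{n,p,1}\ge c\rho_n$ in all cases except $d=2$, $p\le2$.

- **$d=1$, $p<2$.** A single unit interval at the origin has $v_1\asymp n^{-p/2}$.

- **$d\ge3$, $p<p_*$.** Pack the unit cube with cubes of side $h=n^{-1/\nu}$. Then $\sum v_j\asymp h^{p(\alpha+1)}$.

- **$d=1$, $p=2$.** As in [1], use intervals at the points $\sqrt j$, namely $[\sqrt j,\sqrt{j+1}]$ for $1\le j\le\epsilon\log n$. Here $g_j\ge n^{-1/2}$ and $v_j\asymp1/(nj)$. The sum has order $\log\log n/n$.

- **$d\ge3$, $p=p_*$.** On the centered cube of side $\epsilon L$, we have $g_0\ge n^{-1/2}$. Pack it with cubes $Q$ of side $1/L$, and let $g_Q$ be the value of $g_0$ at the center of $Q$. Pack each $Q$ with cubes of side $(ng_Q)^{-1/\nu}=o(1/L)$. Since $p(\alpha+1)=\nu$, we get $v_j\asymp h_j^d/n$. The sum has order $L^d/n$.

- **$p>p_*$, any $d$.** The sphere $\{ng_0=L^\nu\}$ has radius of order $L$. It contains order $L^{2d-2}$ points at mutual distance at least $\sqrt d/L$. Center a cube of side $1/L$ at each. Then $v_j=n^{-1}L^{\nu-d-p(\alpha+1)}$, and the sum has order $\tau_n=\rho_n^p$.

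#### 2.6.2 Many scales in the plane

Let $d=2$. Consider a square $Q$ of side $\ell\in[1/L,1]$, with $\ell\le Cw$ at its center and central density $g_Q\ge n^{-1/2}$. Fix a large integer $N$, and then put $j_n=\lfloor\epsilon\log n\rfloor$. For each $1\le j\le j_n$, partition $Q$ into squares $I$ of side $r_j=\ell N^{-j}$.

Choose a nonzero $\phi\in C_c^\infty((-1/2,1/2)^2)$, and set $\phi_I(x)=r_j\phi((x-z_I)/r_j)$, where $z_I$ is the center of $I$. Add to $g_0$ the function
$$\kappa\sqrt{g_Q/n}\sum_I\omega_I\Delta\phi_I, \tag{20}$$
summing over all levels. It has integral zero. Its relative $C^\alpha$ norm is at most $Cn^{-1/4}r_{j_n}^{-1-\alpha}=o(1)$ for small $\epsilon$. Since $\|\Delta\phi_I\|_{L^2}=\|\Delta\phi\|_{L^2}$, the neighboring divergences are at most $C\kappa^2/n$.

Give each sign the weight $|I|$. For two sign vectors, let $H_j$ be the differing weight at level $j$, and put
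$$\Phi_j=\sum_{I\text{ at level }j}(\omega_I-\omega_I')\phi_I,\qquad \Phi_{\le j}=\sum_{i\le j}\Phi_i,\qquad \Phi=\Phi_{\le j_n}.$$
With constants independent of $N\ge2$, we have
$$\int|\nabla\Phi_j|^2=c_\phi H_j,\qquad \|\Phi_j\|_{L^1}\le Cr_jH_j,\qquad \|D^2\Phi_{\le j-1}\|_\infty\le\frac{C}{Nr_j}.$$
Integration by parts gives $|\int\nabla\Phi_{\le j-1}\cdot\nabla\Phi_j|\le CH_j/N$. For large $N$, it follows that
$$\int|\nabla\Phi_{\le j}|^2\asymp H_1+\dots+H_j. \tag{21}$$

**Orders $p<2$.** Use only the centered unit square, so that $\bar H=j_n$. We first show that
$$\int|\nabla\Phi|^4\le Cj_n^2. \tag{22}$$
Write $E=\nabla\Phi_{\le j-1}$. Since $|\nabla\Phi_j|\le C$, on $Q$ we have
$$|E+\nabla\Phi_j|^4\le|E|^4+4|E|^2E\cdot\nabla\Phi_j+C(1+|E|^2).$$
Integrate the middle term by parts. As $|\Phi_j|\le Cr_j$ and $|DE|\le C/r_j$, its integral is at most $C\int|E|^2$. By (21), the fourth moment increases by at most $Cj$ at level $j$. Summing proves (22).

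Let $\mathcal W$ be the $W_1$ distance between the positive and negative parts of $\Delta\Phi$. Integration along the segments of an optimal plan gives a compactly supported vector measure $J$ with $\operatorname{div}J=\Delta\Phi$ and total variation at most $\mathcal W$. Mollify both sides, denoting the results by primes.

Then $\nabla\Phi'$ is obtained from $J'$ by the multiplier $\xi\xi^\top/|\xi|^2$. This Calderón–Zygmund operator is of weak type $(1,1)$ [16, Chapter II], so $|\{|\nabla\Phi'|>y\}|\le C\mathcal W/y$. Splitting the distribution integral at any $y>0$ and removing the mollifier gives
$$\int|\nabla\Phi|^2\le C\mathcal Wy+y^{-2}\int|\nabla\Phi|^4.$$
If $H\ge\bar H/8$, the left side is at least $cj_n$ by (21). Take $y$ to be a large constant times $\sqrt{j_n}$. Then (22) gives $\mathcal W\ge c\sqrt{j_n}$, and hence
$$W_p(f_\omega,f_{\omega'})\ge W_1(f_\omega,f_{\omega'})=\kappa\sqrt{g_Q/n}\,\mathcal W\ge c\sqrt{\log n/n}.$$
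Lemma 2.7 proves the claim.

**Order $p=2$.** This bound is due to [1], whose argument applies to the present family. Use (20) on squares of side $1/L$ packing the centered square of side $\epsilon L$. Then $\bar H\asymp L^2j_n\asymp(\log n)^2$. Write $\Phi^Q$ for the function $\Phi$ associated with $Q$, and set
$$\varphi=-\kappa\sum_Q(ng_Q)^{-1/2}\Phi^Q.$$
By (21),
$$\int\varphi(f_\omega-f_{\omega'})\ge cH/n,\qquad \int|\nabla\varphi|^2f_{\omega'}\le CH/n.$$
Also $\|D^2\varphi\|_\infty\le Cn^{-1/4}/r_{j_n}\le1$. Taylor's formula under an optimal coupling gives
$$cH/n\le C\sqrt{H/n}\,W_2+W_2^2.$$
Thus $W_2^2\ge cH/n$, and Lemma 2.7 gives the lower bound $c\log n/\sqrt n$.

#### 2.6.3 The noise term

We use the Gaussian packets of [1] and separate them in $W_1$. This gives the bound for all $p$ at once.

Assume $s>0$, and rotate so that $e_1$ is a leading eigenvector of $\Sigma$. Let $t=\min(s,t_0)$ for a small constant $t_0$. Then $t\asymp s$ and $\Sigma\succeq te_1e_1^\top$. It suffices to bound divergences under this smaller noise covariance.

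Take the points $z_j$ of $C_2\sqrt t\,\mathbb Z^d\cap[-1,1]^d$, where $C_2$ is large. There are at least $ct^{-d/2}$ of them. For a large constant $C_3$, put $T^2=C_3B_n(t)/t$ and
$$\psi_j(x)=e^{-|x-z_j|^2/(2t)}\bigl[\cos(T(x-z_j)_1)-e^{-tT^2/2}\bigr],\qquad f_\omega=g_0+\kappa T^{-\alpha}\sum_j\omega_j\psi_j.$$
Each $\psi_j$ has integral zero. Since $t^{-1/2}\le T$ and $t_0$ is small,
$$|D^i\psi_j|+|D^i(\psi_j/g_0)|\le CT^ie^{-|x-z_j|^2/(4t)},\qquad 0\le i\le k+1. \tag{23}$$
The Gaussian factors on the right have a bounded sum over $j$. Hence the relative perturbation has $C^\alpha$ norm at most $C\kappa$, and $f_\omega\in\mathcal F$.

Gaussian integration in the first coordinate gives
$$|\psi_j*N(0,te_1e_1^\top)|(y)\le2e^{-tT^2/4}e^{-|y-z_j|^2/(4t)}.$$
Each noisy density is at least $ce^{-C|y|^2}$. For $C_3\ge2$, the neighboring divergences are therefore at most
$$C\kappa^2T^{-2\alpha}t^{d/2}e^{-tT^2/2}\le\frac{C\kappa^2t^{\nu/2}}{2+nt^{\nu/2}}\le\frac{C\kappa^2}{n}.$$

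For large $C_3$, we have $\int\psi_j^2\ge ct^{d/2}$. Also
$$\Bigl|\int\psi_i\psi_j\Bigr|\le Ct^{d/2}e^{-|z_i-z_j|^2/(4t)}.$$
For large $C_2$, each off-diagonal row sum is thus at most half the diagonal entry.

Give every sign weight one. By (23), the function $\varphi=T^{-1}\sum_j(\omega_j-\omega_j')\psi_j$ is $C$-Lipschitz. Consequently,
$$W_1(f_\omega,f_{\omega'})\ge c\int\varphi(f_\omega-f_{\omega'})\ge cT^{-\alpha-1}t^{d/2}H(\omega,\omega').$$
Lemma 2.7 gives
$$\mathcal R_{n,p,1}(\Sigma)\ge cT^{-\alpha-1}\ge c\bigl(s/B_n(s)\bigr)^{(\alpha+1)/2}.$$
The larger of this bound and $c\rho_n$ controls their sum. Theorem 2.1 is proved. □

### 2.7 Relation to smooth estimation and Gaussian matching

The closest result is [1]. From it we take the splitting of the error into a scalar field and a flux, the covariance completion, the packets, and the two critical constructions for $p=2$.

Its upper bounds fit kernel fields linearly estimated from the data. For a kernel applied directly to $f$, the bias bound contains powers of $|x|$, which the Gaussian moments absorb at $p=2$. In the regions that determine the risk for $p>p_*$, or for $p=p_*$ with $d\ge3$, these factors become powers of $\log n$. The tilt in (8) removes them. Dividing out a parametric pilot before smoothing is an idea of Hjort and Glad [12]; here the exponential pilot also commutes with Gaussian convolution up to a shift. The continuation estimate (17) then makes the errors summable beyond the last layer where local smoothing is accurate.

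On a cube with a positive density floor, Niles-Weed and Berthet [3] obtain the exponent $(\alpha+1)/(2\alpha+d)$ for $d\ge3$ and all finite $p$. In the present classes, that exponent gives the rate exactly for $p<p_*$.

Caglioti, Goldman, Pieroni and Trevisan [5] determine the matching cost of Gaussian samples for all $p$ and $d$. Their results concern the empirical measure, whereas our lower bounds concern all estimators. On the line, the Gaussian empirical measure has $(\mathbb EW_p^p)^{1/p}\asymp n^{-1/p}(\log n)^{-1/2}$ for $p>2$ [4, Corollary 6.14]. The minimax rate here is smaller by the factor $(\log n)^{\alpha(1/2-1/p)}$. The multiscale construction in Section 2.6.2 follows the idea of Ajtai, Komlós and Tusnády [14]. Fourth moments of a Poisson gradient were used to obtain a planar $W_1$ matching bound in [15].

Dedecker and Michel [17] treat fixed supersmooth noise in $W_p$ over moment classes, and Rousseau and Scricciolo [18] treat ordinary smooth noise in $W_1$. Matsuda and Wong [19] study Wasserstein projection onto shape-constrained classes on the line.

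Our estimator requires $\Sigma$, $\alpha$ and the bounds defining $\mathcal F$. We do not claim adaptation to these quantities, computational efficiency of the pilot, or constants uniform in $p$.
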